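\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Nats}{\mathbb{N}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\NBP}{NBP}
\DeclareMathOperator{\BeP}{BeP}
\DeclareMathOperator{\sh}{sh}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]

\begin{document}

\title[Exchangeable multisets from their first term]{Exchangeable sequences of random multisets from independent copies of the first term}
\author{Claude}
\date{Autonomous unpublished manuscript}

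\begin{abstract}
Heaukulani and Roy turn an exchangeable sequence of Bernoulli processes into an exchangeable sequence of negative binomial processes with the same unknown random base measure. We ask whether the black box has to supply a sequence at all. Suppose that each call returns a single negative binomial process, whose base measure is drawn afresh from an unknown prior and then discarded. Provided that the locations of the atoms are i.i.d.\ and independent of their weights, we give one finitary construction that produces the entire exchangeable sequence exactly, as well as the posterior predictive continuation of an observed multiset. A bounded number of Bernoulli processes per call would not suffice, and the hypothesis on the locations cannot be dropped. We also find the optimal cost. Over priors with bounded mass and with weights bounded away from one, the number $N$ of calls needed for $n\ge2$ terms satisfies
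$\EE\min(N,t)=(2n-1)^{(1+o(1))\log t/\log\log t}$ as $t\to\infty$, in the minimax sense. The lower bound also holds at every homogeneous beta process.
\end{abstract}

\maketitle

\section{Introduction}

Count data in Bayesian nonparametrics are often modeled by an exchangeable sequence $(X_n)_{n\in\Nats}$ of random multisets. One draws a random measure $B$, the \emph{base measure}, from a prior, and then draws the $X_n$ independently from a \emph{negative binomial process} with base measure $B$ \citep{ZHDC12,BMPJ15,HR16}. The sequence is then said to be \emph{directed} by $B$. \citet{HR19} showed that it can be simulated with no knowledge of $B$ or of the prior. Their construction is fed by a black box that emits an unlimited number of Bernoulli processes, all directed by the same $B$. When $B$ is finite it is \emph{finitary}, in that each output is determined by finitely many inputs. The dependence among the outputs is inherited from the dependence among the inputs.

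In this article, we ask whether the black box needs to supply any dependence. Suppose that it forgets $B$ after each call, so that all we can obtain are independent copies of $X_1$. This is the position of someone who observes many independent groups, but only one multiset from each. Can we nevertheless produce $X_1,X_2,\dotsc$ with exactly the right joint law? No rearrangement of the inputs will do, since no two of them share a base measure.

We show that the answer is yes for every \emph{homogeneous} base measure, by which we mean that the locations of the atoms are i.i.d.\ and independent of their weights. The joint law of the weights is arbitrary and unknown. Our results are as follows.
\begin{enumerate}
\item One finitary construction, the same for all priors, turns independent copies of $X_1$ into the whole exchangeable sequence. It also produces the sequence of Bernoulli processes that \citet{HR19} take as input, and it samples exactly from the posterior predictive law given an observed multiset (Theorem~\ref{thm:main}).
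\item Independent copies of the first $k$ Bernoulli processes do not suffice, for any $k$. Without homogeneity, independent copies of $X_1$ do not suffice even for the pair $(X_1,X_2)$ (Proposition~\ref{prop:limits}).
\item Let $N$ be the number of copies used to produce $n\ge2$ terms. If the total mass is bounded and the weights are bounded away from one, then the best possible worst-case growth of $\EE\min(N,t)$ is
\[
(2n-1)^{(1+o(1))\log t/\log\log t},\qquad t\to\infty
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). In particular, all moments of $N$ of order less than one can be made finite, and the mean cannot. A construction that works for all priors obeys the same lower bound at every homogeneous beta process and stable beta process.
\end{enumerate}

It is classical that the marginal law of a count mixture can determine its mixing law; see \citet{Teicher61}, and \citet[Ch.~12]{Kallenberg02} for Cox processes. Empirical Bayes methods \citep{Robbins56} use estimates of the marginal in place of the prior. The extrapolation of species counts to a larger sample \citep{GT56,OSW16} is in the same spirit, and our starting identity is a negative binomial version of the alternating series of Good and Toulmin. The training of generative models on noisy data \citep{DDD24,KBD26} has a related aim. With finitely many observations, all of these methods give approximations. Exact, prior-free methods are known in the easy direction, in which one count is split into several less informative ones \citep{NDGW24}. To our knowledge, exact sampling in the opposite direction has not been considered.

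Our tools come from the literature on \emph{Bernoulli factories} \citep{KO94,NP05,Huber16}. \citet{PLS23} characterized the functions of finitely many unknown coin biases that can be simulated, and the recent preprint arXiv:2612.47133, \emph{Exact probability powering from samples alone at the collision scale}, samples from powers of an unknown law on a countable set. These results do not cover our problem. We have infinitely many outcomes, and their probabilities are signed series in infinitely many unknown input probabilities. The series are non-negative only because the input law is a mixture, and they may be arbitrarily close to zero. We control this cancellation by log-convexity in the parameter of the negative binomial process.

Section~\ref{sec:prelims} fixes notation and recalls the one result on factories that we use. Section~\ref{sec:main} gives the construction and shows that its hypotheses are needed. Section~\ref{sec:cost} determines the number of copies required. Two general lemmas on coins are proved in Appendix~\ref{sec:coins}.

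\section{Notation and background}
\label{sec:prelims}

Let $\Omega$ be a complete separable metric space carrying a fixed non-atomic probability measure $\nu$. A \emph{multiset} is a finite integer-valued measure on $\Omega$. We write $(a)_k=a(a+1)\dotsm(a+k-1)$ and $x\wedge y=\min(x,y)$, and we write $\TV$ for total variation distance, normalized to be at most one.

\subsection{Base measures}

A \emph{base measure} is a finite measure on $\Omega$ all of whose atoms have mass less than one.

\begin{definition}[homogeneous base measure]
A random base measure is \emph{homogeneous} if it has the form
\begin{equation}
B=\gamma\nu+\sum_{k\ge1}p_k\delta_{S_k},
\end{equation}
where the \emph{weights} $\gamma\ge0$ and $1>p_1\ge p_2\ge\dotsb\ge0$ are random with $\sum_kp_k<\infty$, and the $S_k$ are i.i.d.\ with law $\nu$, independently of the weights.
\end{definition}

A \emph{prior} $\Pi$ is any law for the weights. Unless we say otherwise, $B$ is homogeneous with prior $\Pi$.

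\subsection{Negative binomial and Bernoulli processes}

We use the definitions of \citet{HR19}. Let $a>0$. Given $B$, a \emph{negative binomial process} $X\sim\NBP(a,B)$ has independent multiplicities
\begin{equation}
\Pr\{X\{S_k\}=x\mid B\}=\frac{(a)_x}{x!}\,p_k^x(1-p_k)^a,\qquad x=0,1,\dotsc,
\end{equation}
together with an independent Poisson process of intensity $a\gamma\nu$. We take $\NBP(0,B)$ to be the zero measure. A \emph{Bernoulli process} $Y\sim\BeP(B)$ contains each $S_k$ independently with probability $p_k$, together with an independent Poisson process of intensity $\gamma\nu$. Thus reducing all positive multiplicities of an $\NBP(1,B)$ to one gives a $\BeP(B)$.

If $X\sim\NBP(a,B)$ and $X'\sim\NBP(a',B)$ are independent given $B$, then $Z=X+X'\sim\NBP(a+a',B)$. Moreover, given $Z$ and $B$, the multiplicities of $X$ at the atoms of $Z$ are independent, and an atom of multiplicity $z$ in $Z$ has multiplicity $y$ in $X$ with probability
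\begin{equation}
\label{eq:split}
\binom zy\frac{(a)_y(a')_{z-y}}{(a+a')_z},\qquad 0\le y\le z.
\end{equation}
At the $S_k$ this is a quotient of probability mass functions, and on the Poisson part it is the coloring theorem. We call \eqref{eq:split} the \emph{$(a,a')$-split}. It does not involve $B$.

\subsection{Shapes}

The \emph{shape} $\sh(X)$ of a multiset, or of a vector of non-negative integers, is the list of its non-zero entries in decreasing order. Shapes form the countable set $\Lambda$ of integer partitions, including the empty one. We write $|\lambda|$ for the sum of the parts of $\lambda$ and $\ell(\lambda)$ for their number. Put
\[
c_a(\lambda)=\prod_i\frac{(a)_{\lambda_i}}{\lambda_i!},\qquad
V=e^{-\gamma}\prod_k(1-p_k),\qquad
m_\lambda=\sum_{(j,x)}\frac{\gamma^j}{j!}\prod_kp_k^{x_k},
\]
where the last sum is over integers $j\ge0$ and finitely supported sequences $x$ of non-negative integers such that $x$, with $j$ extra entries equal to one, has shape $\lambda$. Note that $0<V\le1$. Summing over the number of Poisson points and the multiplicities of the $S_k$, we find for $X\sim\NBP(a,B)$ that
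\begin{equation}
\label{eq:shape}
\Pr\{\sh(X)=\lambda\mid B\}=c_a(\lambda)\,m_\lambda V^a .
\end{equation}
The unconditional law of $\sh(X)$ is therefore
\begin{equation}
g_a(\lambda)=c_a(\lambda)\,\EE[m_\lambda V^a].
\end{equation}
By homogeneity, given $\sh(X)=\lambda$ the multiset $X$ is distributed as $\sum_i\lambda_i\delta_{S_i}$ with the $S_i$ i.i.d.\ from $\nu$. Sampling $X$ is thus equivalent to sampling from $g_a$.

\subsection{Factories}

A \emph{factory} reads i.i.d.\ inputs up to a stopping time $N$ and then returns an output. It may use independent auxiliary randomness, but its rule may not depend on the law of the inputs. It is \emph{exact} for a given input law if $N<\infty$ a.s.\ and the output has the prescribed distribution. A \emph{$p$-coin} is a Bernoulli variable with mean $p$.

\begin{prop}[linear factory; {\citealp[Thm.~1]{Huber16}}]
\label{prop:huber}
For every $C>0$ and $\epsilon\in(0,1)$, there is a factory that turns $p$-coins into a $Cp$-coin whenever $0\le Cp\le1-\epsilon$, and that satisfies $\EE N\le9.5\max(C,1)/\epsilon$ for all such $p$.
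\end{prop}

Huber treats $C>1$; for $C\le1$ a single input suffices. We will often compose factories, always running each call on fresh inputs. Suppose that a factory makes $N'$ calls to a subroutine, which read $N''_1,N''_2,\dotsc\ge1$ inputs, each number being distributed as $N''$. For $t\in\Nats$, the total $N$ satisfies $N\wedge t\le\sum_{i\le N'\wedge t}(N''_i\wedge t)$. Since $\{N'\ge i\}$ is independent of the $i$-th call,
\begin{equation}
\label{eq:wald}
\EE[N\wedge t]\le\EE[N'\wedge t]\;\EE[N''\wedge t].
\end{equation}

\subsection{Summary}

Fix $r>0$. Our black box returns i.i.d.\ multisets $X^{(1)},X^{(2)},\dotsc$ with
\begin{equation}
X^{(i)}\mid B^{(i)}\sim\NBP(r,B^{(i)}),
\end{equation}
where the $B^{(i)}$ are unobserved independent copies of $B$. We know $r$ and $\nu$, but not $\Pi$. For a parameter $r'>0$ of our choice, we want to output a sequence $(X_n)_{n\in\Nats}$ that is conditionally i.i.d.\ $\NBP(r',B)$ given a single copy of $B$, reading finitely many inputs for each term.

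\section{An urn scheme driven by independent multisets}
\label{sec:main}

The sum of $n$ terms with parameter $r$ has parameter $nr$, and the terms can be regenerated from their sum by splitting. The main task is therefore to pass from $g_r$ to $g_R$ for $R>r$. We first express $g_R$ in terms of $g_r$, by continuing the split \eqref{eq:split} to negative $a'$.

For $z\in\mathbb R$ and $\mu,\lambda\in\Lambda$, define
\begin{equation}
D_z(\mu,\lambda)=\sum_{y}\ \prod_{i\le\ell(\mu)}\frac{(z)_{\mu_i-y_i}}{(\mu_i-y_i)!},
\end{equation}
where the sum is over integer vectors $y$ with $0\le y_i\le\mu_i$ and $\sh(y)=\lambda$. For $a,z>0$, the probability that the $(a,z)$-split of a multiset of shape $\mu$ has shape $\lambda$ is
\begin{equation}
\label{eq:T}
T_{a,z}(\mu,\lambda)=\frac{c_a(\lambda)D_z(\mu,\lambda)}{c_{a+z}(\mu)}.
\end{equation}
For $R=r+\delta$ with $\delta>0$, put
\begin{equation}
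K(\mu,\lambda)=\frac{c_R(\lambda)D_{-\delta}(\mu,\lambda)}{c_r(\mu)},\qquad
\bar K(\mu,\lambda)=\frac{c_R(\lambda)D_{\delta}(\mu,\lambda)}{c_r(\mu)}.
\end{equation}
When $\mu$ and $\lambda$ consist of $x$ and $y$ ones, $K(\mu,\lambda)=\binom xy(R/r)^y(1-R/r)^{x-y}$ is the coefficient of \citet{GT56}.

\begin{lem}
\label{lem:extrap}
We have $|K|\le\bar K$, and the following hold for every prior and every $\lambda\in\Lambda$.
\begin{enumerate}
\item $\sum_\mu g_r(\mu)\bar K(\mu,\lambda)=c_R(\lambda)\EE[m_\lambda V^{r-\delta}]$. If this is finite, then
\begin{equation}
\label{eq:extrap}
g_R(\lambda)=\sum_\mu g_r(\mu)K(\mu,\lambda).
\end{equation}
\item $g_R(\lambda)=0$ if and only if $g_r(\lambda)=0$.
\item If $\delta<r$, then $\sup_\mu\bar K(\mu,\lambda)\le L_\lambda$ and $g_R(\lambda)\ge\kappa_\lambda\,g_r(\lambda)^2$, where
\[
L_\lambda=\frac{c_R(\lambda)}{c_{r-\delta}(\lambda)},\qquad
\kappa_\lambda=\frac{c_R(\lambda)c_{r-\delta}(\lambda)}{c_r(\lambda)^2}.
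\]
\end{enumerate}
\end{lem}

\begin{proof}
Fix the weights. For $a,z>0$, the $(a,z)$-split of an $\NBP(a+z,B)$ is an $\NBP(a,B)$. By \eqref{eq:shape} and \eqref{eq:T}, this says that
\begin{equation}
\label{eq:series}
m_\lambda V^{-z}=\sum_\mu D_z(\mu,\lambda)\,m_\mu .
\end{equation}
Each $D_z(\mu,\lambda)$ is a polynomial in $z$ with non-negative coefficients. Hence $|D_z|\le D_{|z|}$, which gives $|K|\le\bar K$. It also follows that the right side of \eqref{eq:series} can be rearranged into an everywhere convergent power series in $z$. Both sides are thus entire, and \eqref{eq:series} holds for all real $z$. Multiply it by $c_R(\lambda)V^r$ and take expectations, first with $z=\delta$ and then with $z=-\delta$. The theorems of Tonelli and Fubini give (1).

Both conditions in (2) say that $m_\lambda=0$ a.s.

If $\delta<r$, then $\bar K(\mu,\lambda)=L_\lambda T_{r-\delta,\delta}(\mu,\lambda)\le L_\lambda$. By the Cauchy--Schwarz inequality and the bound $g_{r-\delta}(\lambda)\le1$,
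\[
\frac{g_r(\lambda)^2}{c_r(\lambda)^2}=\EE[m_\lambda V^r]^2
\le\EE[m_\lambda V^{r+\delta}]\,\EE[m_\lambda V^{r-\delta}]
\le\frac{g_R(\lambda)}{c_R(\lambda)}\cdot\frac1{c_{r-\delta}(\lambda)} .
\]
This proves (3).
\end{proof}

The series \eqref{eq:extrap} has terms of both signs, so it is not yet a sampling method. The quadratic lower bound lets us trade it for a series of non-negative terms.

\begin{prop}[shape factory]
\label{prop:factory}
For all $r,R>0$, there is a factory that turns i.i.d.\ draws from $g_r$ into a draw from $g_R$ and is exact for every prior.
\end{prop}

\begin{proof}
If $R\le r$, apply the $(R,r-R)$-split to one input. Factories may be composed, so it remains only to treat $r<R<2r$, that is, $0<\delta<r$.

Fix $\lambda$, and put
\[
x=\tfrac12\bigl(1+g_R(\lambda)/L_\lambda\bigr),\qquad y=g_r(\lambda).
\]
We obtain a $y$-coin by testing whether an input equals $\lambda$. By Lemma~\ref{lem:extrap}, we obtain an $x$-coin by reading an input $\mu$ and flipping a coin with the known bias $\frac12(1+K(\mu,\lambda)/L_\lambda)$. For $j\ge0$, define a continuous and strictly positive function on $[0,1]^2$ by
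\[
h_{\lambda,j}(u,v)=2^{-j-1}\kappa_\lambda+\max\bigl\{0,\;L_\lambda(2u-1)-\kappa_\lambda v^2\bigr\}\,(1-v^2)^j .
\]
We claim that, for every prior,
\begin{equation}
\label{eq:positive}
g_R(\lambda)=\sum_{j\ge0}y^2\,h_{\lambda,j}(x,y).
\end{equation}
If $y=0$, both sides vanish by Lemma~\ref{lem:extrap}(2). If $y>0$, then the maximum equals $g_R(\lambda)-\kappa_\lambda y^2$ by Lemma~\ref{lem:extrap}(3), and summing the two geometric series gives the claim.

Now expand each $h_{\lambda,j}$ by Lemma~\ref{lem:bernstein}. This writes $g_R(\lambda)$ as a countable sum of terms, each a positive constant times a product of powers of $x$, $1-x$, $y$ and $1-y$. The constants do not depend on the prior, and each product is the bias of a coin that we can flip. Taken over all $\lambda$, these terms sum to $\sum_\lambda g_R(\lambda)=1$. By Lemma~\ref{lem:assemble}, we can select one term with probability equal to its value. We output the shape $\lambda$ to which it belongs.
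\end{proof}

We next build the sequence one term at a time. To include prediction, we allow it to start from a given multiset.

\begin{algorithm}
\label{alg:urn}
Let $a\ge0$ and $r'>0$, and let $Z_0$ be a multiset. Put $a_n=a+nr'$. For $n=1,2,\dotsc$:
\begin{enumerate}
\item Draw $\mu\sim g_{a_n}$ by applying the shape factory to the shapes of fresh inputs.
\item Independently for each $i\le\ell(\mu)$, draw $y_i$ from the $(a_{n-1},r')$-split of $\mu_i$. If $\sh(y)\ne\sh(Z_{n-1})$, return to step 1.
\item Choose uniformly a bijection $i\mapsto s_i$ from $\{i:y_i>0\}$ to the atoms of $Z_{n-1}$ such that $Z_{n-1}\{s_i\}=y_i$. For each $i$ with $y_i=0$, draw $s_i$ independently from $\nu$.
\item Output $X_n=\sum_i(\mu_i-y_i)\delta_{s_i}$, and put $Z_n=Z_{n-1}+X_n$.
\end{enumerate}
\end{algorithm}

Informally, we propose a past and a present together, wait until the proposed past has the same shape as the actual one, and then transfer the proposed present to the actual atoms.

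\begin{thm}
\label{thm:main}
Let $B$ be homogeneous with an arbitrary prior, and let $Z_0\mid B\sim\NBP(a,B)$ be independent of the inputs. Then Algorithm~\ref{alg:urn} a.s.\ reads only finitely many inputs before producing each $X_n$, and
\[
(Z_0,X_1,X_2,\dotsc)\overset{d}{=}(Z_0,X_1^*,X_2^*,\dotsc),
\]
where the $X^*_n$ are i.i.d.\ $\NBP(r',B)$ given $B$ and $Z_0$. In particular:
\begin{enumerate}
\item with $a=0$, the output is an exchangeable sequence of negative binomial processes with parameter $r'$, directed by a copy of $B$;
\item with $a=0$ and $r'=1$, the supports of the outputs form an exchangeable sequence of Bernoulli processes directed by a copy of $B$;
\item with $a>0$, the output is an exact draw from the posterior predictive law given $Z_0$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $Z_n^*=Z_0+X_1^*+\dotsb+X_n^*$. We argue by induction on $n$, so suppose that $(Z_0,X_1,\dotsc,X_{n-1})$ has the stated law. Given $Z^*_{n-1}$, $B$ and $X_n^*$, the terms $Z_0,X_1^*,\dotsc,X_{n-1}^*$ are obtained from $Z^*_{n-1}$ by repeated splitting, which involves neither $B$ nor $X^*_n$. The conditional law of $X_n^*$ given these terms therefore depends only on $Z^*_{n-1}$, and we must show that the algorithm samples from it.

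Let $(\mu,y)$ be the result of one pass through steps 1 and 2, before the test, and let $S_1,S_2,\dotsc$ be independent draws from $\nu$. By Proposition~\ref{prop:factory} and \eqref{eq:split},
\[
(Z^*_{n-1},X^*_n)\overset d=\Bigl(\sum_iy_i\delta_{S_i},\ \sum_i(\mu_i-y_i)\delta_{S_i}\Bigr).
\]
Call the first coordinate on the right $Z$. Its conditional law given $(\mu,y)$ depends only on $\sh(y)$, which equals $\sh(Z)$. Hence, given $Z$, the pair $(\mu,y)$ has its original law conditioned on $\sh(y)=\sh(Z)$, and this is the law produced by step 2. The $S_i$ are i.i.d.\ and a.s.\ distinct. So, given $Z$ and $(\mu,y)$, those with $y_i>0$ form a uniform multiplicity-preserving bijection onto the atoms of $Z$, and the others remain i.i.d.\ with law $\nu$. This is step 3.

Each pass reads finitely many inputs and is accepted with probability $g_{a_{n-1}}(\sh Z_{n-1})$, which we read as one if $a_{n-1}=0$. This probability is a.s.\ positive, because $\sh(Z_{n-1})$ has law $g_{a_{n-1}}$. The induction is complete. Statements (1) and (3) are special cases, and (2) follows because the support of an $\NBP(1,B)$ is a $\BeP(B)$.
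\end{proof}

We give some examples. The beta process \citep{Hjort90} with constant concentration $c$ and base measure $\theta\nu$ is homogeneous: its weights form a Poisson process of intensity $\theta cp^{-1}(1-p)^{c-1}\dee p$. The stable beta process \citep{TG09} with constant parameters is also homogeneous, as is the bottom level of any hierarchy of beta processes \citep{TJ07} with constant concentrations and top base measure $\theta\nu$. The hyperparameters may be random. Algorithm~\ref{alg:urn} handles all of these without being told which one it faces. For instance, if it is fed independent first customers of the negative binomial Indian buffet process of \citet{HR16}, then Theorem~\ref{thm:main}(2) returns the ordinary Indian buffet process with the same mass and concentration.

Two variations are immediate. First, $\nu$ need not be known, since a uniformly chosen atom of the next non-empty input has law $\nu$, and no location is ever needed if $B=0$ a.s. Second, the theorem holds for an arbitrary random base measure concentrated on a known countable set, such as a vocabulary. There one uses the multisets themselves in place of their shapes, with $m_\lambda=\prod_sB\{s\}^{\lambda\{s\}}$, and omits step 3. The proofs are otherwise the same.

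Neither the negative binomial inputs nor some hypothesis on the locations can be dispensed with.

\begin{prop}
\label{prop:limits}
\leavevmode
\begin{enumerate}
\item Let $(Y_n)_{n\in\Nats}$ be Bernoulli processes directed by $B$, and let $k\in\Nats$. No factory turns independent copies of $(Y_1,\dotsc,Y_k)$ into $(Y_1,\dotsc,Y_{k+1})$, or into a draw from $g_r$, exactly for every prior.
\item Let $\Omega=[0,1)$, and consider all random base measures $B=p\delta_S$ with $S$ uniform and with $p\in(0,1)$ allowed to depend on $S$. Let $X_1,X_2$ be i.i.d.\ $\NBP(r,B)$ given $B$. No factory turns independent copies of $X_1$ into $(X_1,X_2)$ exactly for all such $B$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Choose a non-zero signed measure $\sigma$ on $k+2$ points of $(0,1)$ that annihilates the polynomials of degree at most $k$. Its normalized positive and negative parts are two laws for $p$ in $B=p\delta_S$, and they give the same law to $(Y_1,\dotsc,Y_k)$. Vandermonde matrices are invertible, so $\sigma$ annihilates neither $p^{k+1}$ nor all of the functions $p^x(1-p)^r$, $x\ge0$. Each target thus differs between the two priors.

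(2) Suppose that such a factory exists. Let $E$ be the event that its output has the form $(\delta_{S^*},0)$ for some $S^*\in\Omega$.

In a first run, let $p$ be uniform and independent of $S$. Write the inputs as $x_i\delta_{S^{(i)}}$, with latent weights $p^{(i)}$. On $E$, put $p^*=p^{(i)}$ if $S^*=S^{(i)}$ for some $i\le N$, and otherwise let $p^*$ be a further independent uniform variable $p^{(0)}$. Given the auxiliary randomness and all the $(x_i,S^{(i)})$, the weight $p^{(i)}$ has law $\mathrm{beta}(x_i+1,r+1)$. These laws and the uniform law all stochastically dominate $\mathrm{beta}(1,r+1)$. Hence
\begin{equation}
\label{eq:nearone}
\Pr(E\cap\{p^*>1-\eta\})\ge\Pr(E)\,\eta^{r+1},\qquad0<\eta<1,
\end{equation}
and $\Pr(E)>0$ by exactness.

In a second run, let $p=\phi(S)$. Here $\phi$ is drawn once and shared by all inputs, and it takes i.i.d.\ uniform values on the dyadic intervals of length $2^{-j}$. Applying exactness for each $\phi$ and then averaging over $\phi$ gives
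\begin{equation}
\label{eq:nearone2}
\Pr(E\cap\{\phi(S^*)>1-\eta\})=\int_{1-\eta}^1rp(1-p)^{2r}\,\dee p\le r\eta^{2r+1}.
\end{equation}

Couple the runs by using the same locations and auxiliary randomness, and by revealing $\phi$ only as needed. When $S^{(i)}$ falls in a new interval, give that interval the value $p^{(i)}$ and use the count $x_i$. When the output location falls in a new interval, give it the value $p^{(0)}$. The runs then agree, with $\phi(S^*)=p^*$ on $E$, unless two distinct points among the locations $S^{(1)},\dotsc,S^{(N)},S^*$ of the first run share an interval. Since $N<\infty$ a.s., the probability of this exception tends to zero as $j\to\infty$. So \eqref{eq:nearone} and \eqref{eq:nearone2} give $\Pr(E)\le r\eta^r$ for every $\eta\in(0,1)$, a contradiction.
\end{proof}

\section{The number of copies required}
\label{sec:cost}

The proof of Proposition~\ref{prop:factory} gives no useful bound on $N$. We now determine the optimal cost of passing from $g_r$ to $g_R$, for fixed $R=r+\delta$ with any $\delta>0$. Put
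\begin{equation}
\tau=\frac{2R}r-1,\qquad\psi(t)=\frac{\log t}{\log\log t}.
\end{equation}
Producing $n$ terms with parameter $r$ is equivalent, by summing and splitting, to the case $R=nr$, for which $\tau=2n-1$.

For $M>0$ and $b\in(0,1)$, let $\Pcal(M,b)$ be the class of priors under which $B(\Omega)\le M$ and $p_1\le b$ a.s. We first construct a factory for this class. Until the end of the proof of Theorem~\ref{thm:upper}, the prior lies in $\Pcal(M,b)$, and all constants depend only on $r,R,M$ and $b$.

Define
\begin{equation}
W(\mu)=\frac{c_{r+2\delta}(\mu)}{c_r(\mu)}=\prod_iw(\mu_i),\qquad
w(x)=\prod_{i=0}^{x-1}\Bigl(1+\frac{2\delta}{r+i}\Bigr).
\end{equation}
Then $W\ge1$ and $w(1)=\tau$. By \eqref{eq:T},
\begin{equation}
\label{eq:KW}
\bar K(\mu,\lambda)=W(\mu)\,T_{R,\delta}(\mu,\lambda).
\end{equation}
The next lemma says that $W$ has the kind of tail it would have if $\mu$ consisted of a Poisson number of ones.

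\begin{lem}
\label{lem:tail}
There is a constant $A$ such that $g_r\{W\ge\tau^j\}\le(A/j)^j$ for every $j\ge1$.
\end{lem}

\begin{proof}
Let $\theta\ge1$ and $u=\tau^\theta$. For $X\sim\NBP(r,B)$,
\[
\EE[W(\sh X)^\theta\mid B]\le e^{r\gamma u}\prod_kF(p_k),\qquad
F(p)=\sum_{x\ge0}\frac{(r)_x}{x!}\,p^xw(x)^\theta .
\]
Define $\xi\in(0,1)$ by $1+2\delta/(r+1)=\tau^\xi$. Then $w(x)^\theta\le u^{1+\xi(x-1)}$ for $x\ge1$. So for $p\le u^{-\xi}/2$,
\[
F(p)\le1+pu\sum_{x\ge1}\frac{(r)_x}{x!}2^{1-x}\le\exp(2^{r+1}pu).
\]
At most $2Mu^\xi$ of the $p_k$ exceed $u^{-\xi}/2$, and for these we use $F(p_k)\le F(b)$. Both $(r)_x/x!$ and $w(x)$ are bounded by fixed powers of $1+x$. There is thus an integer $d=O(\theta)$ such that
\[
F(b)\le\sum_{x\ge0}(x+1)_d\,b^x=\frac{d!}{(1-b)^{d+1}},
\]
and hence $\log F(b)=O(\theta^2)=O(\log^2u)$. Altogether,
\[
\log\EE[W(\sh X)^\theta\mid B]\le(r+2^{r+1})Mu+O(u^\xi\log^2u)\le Cu
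\]
for a constant $C$ and all $u\ge\tau$. Markov's inequality gives $g_r\{W\ge\tau^j\}\le e^{Cu}u^{-j}$. If $j\ge\tau$, take $u=j$. With $A=\max(e^C,\tau)$, the claim is trivial for $j<\tau$.
\end{proof}

Put $\zeta_0=1$ and $\zeta_j=1\wedge(A/j)^j$ for $j\ge1$, and let $H=\sum_{j\ge0}\tau^j\zeta_j<\infty$. The following subroutine reweights $g_r$ by the unbounded function $W$. The device of placing a linear factory inside a rejection sampler is that of \citet{AGT92} and \citet{FH12}.

\begin{algorithm}
\label{alg:weight}
\leavevmode
\begin{enumerate}
\item Draw $j\ge0$ with probability $\tau^j\zeta_j/H$, and let $\Lambda_j=\{\mu:\tau^j\le W(\mu)<\tau^{j+1}\}$.
\item Flip a coin of bias $g_r(\Lambda_j)/(2\zeta_j)$, using Proposition~\ref{prop:huber} with $\epsilon=1/2$. On tails, return to step 1.
\item Read inputs until one of them, $\mu$, lies in $\Lambda_j$. Output $\mu$ with probability $W(\mu)/\tau^{j+1}$, and otherwise return to step 1.
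\end{enumerate}
\end{algorithm}

\begin{lem}
\label{lem:weight}
Algorithm~\ref{alg:weight} outputs $\mu$ with probability proportional to $g_r(\mu)W(\mu)$. The number $N$ of inputs that it reads satisfies $\EE[N\wedge t]\le\tau^{(1+o(1))\psi(t)}$, uniformly over $\Pcal(M,b)$.
\end{lem}

\begin{proof}
The bias in step 2 is at most $1/2$ by Lemma~\ref{lem:tail}. One pass outputs $\mu\in\Lambda_j$ with probability
\[
\frac{\tau^j\zeta_j}H\cdot\frac{g_r(\mu)}{2\zeta_j}\cdot\frac{W(\mu)}{\tau^{j+1}}=\frac{g_r(\mu)W(\mu)}{2\tau H}.
\]
This proves the first claim. Since $W\ge1$, it also shows that the mean number of passes is at most $2\tau H$.

Given $j$, step 2 reads at most $19/\zeta_j$ inputs on average. Step 3 is reached with probability $g_r(\Lambda_j)/(2\zeta_j)$, and then reads $1/g_r(\Lambda_j)$ inputs on average. The conditional mean cost of a pass is therefore at most $20/\zeta_j$, and \eqref{eq:wald} gives
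\[
\EE[N\wedge t]\le2\tau\sum_{j\ge0}\tau^j\zeta_j\Bigl(t\wedge\frac{20}{\zeta_j}\Bigr)\le40\tau\sum_{j\ge0}\tau^j(1\wedge t\zeta_j).
\]
Fix $\eta>0$ and put $k=\lceil(1+\eta)\psi(t)\rceil$. For large $t$ we have $(A/k)^k\le1/t$ and $\tau A/k\le1/2$. For $j\ge k$ it follows that $\tau^jt\zeta_j\le\tau^k2^{k-j}$. The last sum is thus at most $\tau^k/(\tau-1)+2\tau^k$. As $\eta$ was arbitrary, the result follows.
\end{proof}

We now restore the signs. Let $\bar g(\lambda)=\sum_\mu g_r(\mu)\bar K(\mu,\lambda)$. Since $-\log(1-p)\le p/(1-b)$ for $p\le b$, we have $V\ge e^{-M/(1-b)}$. So Lemma~\ref{lem:extrap}(1) gives
\begin{equation}
\label{eq:gap}
\epsilon_0\,\bar g(\lambda)\le g_R(\lambda)\le\bar g(\lambda),\qquad\epsilon_0=e^{-2\delta M/(1-b)} .
\end{equation}
In particular, \eqref{eq:extrap} holds, and $G=\sum_\lambda\bar g(\lambda)$ lies in $[1,1/\epsilon_0]$.

A \emph{signed draw} is generated as follows. Draw $\mu$ with Algorithm~\ref{alg:weight}, draw $\lambda$ from $T_{R,\delta}(\mu,\cdot)$, and declare the draw \emph{negative} with probability $\frac12(1-K(\mu,\lambda)/\bar K(\mu,\lambda))$. By \eqref{eq:KW} and \eqref{eq:extrap}, a signed draw has shape $\lambda$ with probability $\bar g(\lambda)/G$, and given this it is negative with probability
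\[
\pi_\lambda=\tfrac12\bigl(1-g_R(\lambda)/\bar g(\lambda)\bigr).
\]
We apply the rejection method for signed mixtures \citep{BM71}, with a factory in place of the unknown acceptance probability.

\begin{algorithm}
\label{alg:fast}
\leavevmode
\begin{enumerate}
\item Make a signed draw, and let $\lambda$ be its shape.
\item Flip a $2\pi_\lambda$-coin, using Proposition~\ref{prop:huber} with $C=2$ and $\epsilon=\epsilon_0$. To obtain each $\pi_\lambda$-coin, make signed draws until one has shape $\lambda$, and report whether it is negative.
\item On tails, output $\lambda$. On heads, return to step 1.
\end{enumerate}
\end{algorithm}

\begin{thm}
\label{thm:upper}
For every prior in $\Pcal(M,b)$, Algorithm~\ref{alg:fast} outputs an exact draw from $g_R$. The number $N$ of inputs that it reads satisfies
\[
\sup_{\Pi\in\Pcal(M,b)}\EE_\Pi[N\wedge t]\le\tau^{(1+o(1))\psi(t)},\qquad t\to\infty .
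\]
\end{thm}

\begin{proof}
By \eqref{eq:gap}, $2\pi_\lambda\le1-\epsilon_0$, so step 2 is valid. One pass outputs $\lambda$ with probability $(1-2\pi_\lambda)\bar g(\lambda)/G=g_R(\lambda)/G$. The output therefore has law $g_R$, and the mean number of passes is $G\le1/\epsilon_0$.

Let $N'$ be the total number of signed draws. Given $\lambda$, a pass uses at most $19/\epsilon_0$ coins on average, and each coin uses $G/\bar g(\lambda)$ signed draws on average. Applying \eqref{eq:wald} twice, and then \eqref{eq:gap}, we get
\[
\EE[N'\wedge t]\le\frac1{\epsilon_0}\Bigl(1+\frac{19}{\epsilon_0}\sum_\lambda\Bigl(1\wedge\frac{t\bar g(\lambda)}G\Bigr)\Bigr)
\le C\sum_\lambda\bigl(1\wedge tg_R(\lambda)\bigr)
\]
for a constant $C$. To bound the last sum, let $u=b^{-1/2}$. For $X\sim\NBP(R,B)$,
\[
\EE[u^{X(\Omega)}\mid B]=e^{R\gamma(u-1)}\prod_k\Bigl(\frac{1-p_k}{1-up_k}\Bigr)^R\le\exp\Bigl(\frac{RMu}{1-bu}\Bigr).
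\]
With $k=\lceil\log t/\log u\rceil$, the shapes with $|\lambda|>k$ thus contribute $O(tu^{-k})=O(1)$. By the classical bound on the number of integer partitions, there are at most $(k+1)e^{\pi\sqrt{2k/3}}$ other shapes. Hence $\EE[N'\wedge t]\le\exp(O(\sqrt{\log t}))$. Since $\sqrt{\log t}=o(\psi(t))$, the theorem follows from Lemma~\ref{lem:weight} and one more application of \eqref{eq:wald}.
\end{proof}

For the lower bound, we compare two priors whose input laws are much closer than their output laws. They differ only in the number of atoms of a certain size.

Let $Q$ be a law on $(0,1)$. For $j\ge0$, let $\Pi_j$ be the prior whose weights consist of $j$ independent draws from $Q$, together with an independent \emph{background} collection of weights whose law does not depend on $j$. Thus $\Pi_0$ is the law of the background. Put
\[
\alpha_a=\int\bigl(1-(1-p)^a\bigr)\,Q(\dee p),
\]
and let $\beta$ be the mean of $(-1)^{\ell(\lambda)}$ when $\lambda\sim g_R$ under $\Pi_0$.

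\begin{lem}
\label{lem:perturb}
Let $k\in\Nats$ and $q>0$, and let $\Pi$ be a prior with $q(\Pi_0+\dotsb+\Pi_k)\le\Pi$. If a factory from $g_r$ to $g_R$ is exact for every prior $\Pi'\le2\Pi$, then
\[
\EE_\Pi[N\wedge t]\ge\frac{|\beta|}4\Bigl(\Bigl(\frac{2\alpha_R}{\alpha_r}-1\Bigr)^k-1\Bigr)
\qquad\text{for every integer }t\ge\frac1q\Bigl(\frac2{\alpha_r}\Bigr)^k .
\]
\end{lem}

\begin{proof}
Define $\sigma_0,\dotsc,\sigma_k$ by
\begin{equation}
\label{eq:sigma}
\sum_{j=0}^k\sigma_jz^j=\Bigl(1+\frac{z-1}{\alpha_r}\Bigr)^k-1 .
\end{equation}
Then $\sum_j\sigma_j=0$ and $|\sigma_j|\le(2/\alpha_r-1)^k+1\le(2/\alpha_r)^k$. With $\epsilon=q(\alpha_r/2)^k$, it follows that $\Pi'=\Pi+\epsilon\sum_j\sigma_j\Pi_j$ is a prior with $\Pi'\le2\Pi$. Write $g_a$ and $g'_a$ for the laws of the shape under $\Pi$ and $\Pi'$.

Under $\Pi_j$, the shape of an $\NBP(a,B)$ consists of the parts due to the background, together with a $\mathrm{binomial}(j,\alpha_a)$ number of further i.i.d.\ parts, whose common law does not depend on $j$. For $a=r$, let $h_i$ be the law of the shape when there are exactly $i$ further parts. By \eqref{eq:sigma}, $\sum_j\sigma_j(1-\alpha_r+\alpha_rz)^j=z^k-1$. Comparing coefficients gives $g'_r-g_r=\epsilon(h_k-h_0)$, so that
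\begin{equation}
\label{eq:in}
\TV(g_r,g'_r)\le\epsilon .
\end{equation}
For $a=R$, the means of $(-1)^{\ell(\lambda)}$ under $g'_R$ and $g_R$ differ by
\[
\epsilon\beta\sum_j\sigma_j(1-2\alpha_R)^j=\epsilon\beta\bigl((1-2\alpha_R/\alpha_r)^k-1\bigr).
\]
Since $\alpha_R\ge\alpha_r$, we conclude that
\begin{equation}
\label{eq:out}
\TV(g_R,g'_R)\ge\tfrac12\epsilon|\beta|\bigl((2\alpha_R/\alpha_r-1)^k-1\bigr).
\end{equation}

Run the factory under both priors with the same auxiliary randomness. By \eqref{eq:in}, the inputs can be coupled as i.i.d.\ pairs, each of which disagrees with probability at most $\epsilon$. Let $N$ refer to the run under $\Pi$. The outputs agree unless one of the first $N$ pairs disagrees, and $\{N\ge i\}$ is independent of the $i$-th pair. For $t\ge1/\epsilon$, therefore,
\[
\TV(g_R,g'_R)\le\Pr\{N>t\}+\epsilon\sum_{i\le t}\Pr\{N\ge i\}\le2\epsilon\,\EE_\Pi[N\wedge t].
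\]
Together with \eqref{eq:out}, this proves the lemma.
\end{proof}

\begin{thm}
\label{thm:lower}
A factory from $g_r$ to $g_R$ satisfies
\[
\EE_\Pi[N\wedge t]\ge\tau^{(1-o(1))\psi(t)},\qquad t\to\infty,
\]
in each of the following cases.
\begin{enumerate}
\item The factory is exact on $\Pcal(M,b)$, and $\Pi\in\Pcal(M,b)$ is the following prior: choose $k\ge1$ with probability $2^{-k}$, choose $j$ uniformly from $\{0,\dotsc,k\}$, and take $\gamma=0$ and $j$ atoms of weight $b\wedge(M/k)$.
\item Under $\Pi$, the weight $\gamma$ is constant and the $p_k$ form a Poisson process on $(0,1)$ whose intensity $\rho$ is infinite, with $\int p\,\rho(\dee p)<\infty$; and the factory is exact for every prior $\Pi'\le2\Pi$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $k=\lfloor\psi(t)\rfloor$. For any constant $C$, we have $(Ck)^k\le t$ for large $t$, because $Ck\le\log t$ eventually. The condition on $t$ in Lemma~\ref{lem:perturb} therefore holds for large $t$ as soon as $q^{-1}(2/\alpha_r)^k\le(Ck)^k$.

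(1) Every prior $\Pi'\le2\Pi$ lies in $\Pcal(M,b)$. Apply the lemma with $Q$ the point mass at $b\wedge(M/k)$, with no background, and with $q=2^{-k}/(k+1)$. Then $\beta=1$ and $1/\alpha_r=O(k)$, so the condition on $t$ holds. Finally, $\alpha_R/\alpha_r\to R/r$ as $k\to\infty$.

(2) Given $\eta\in(0,1)$, choose an interval $I\subseteq(0,\eta)$ with $0<\theta<\infty$, where $\theta=\rho(I)$. Let $Q$ be the normalized restriction of $\rho$ to $I$, and let the background consist of $\gamma$ and the $p_k$ outside $I$. Then $\Pi=\sum_je^{-\theta}\theta^j\Pi_j/j!$, so we may take $q=e^{-\theta}(1\wedge\theta)^k/k!$. Here $\alpha_r$ does not depend on $k$, and the condition on $t$ again holds. Under $\Pi_0$, the number of parts of $\lambda\sim g_R$ is Poisson with the finite mean
\[
\theta_0=R\gamma+\int_{(0,1)\setminus I}\bigl(1-(1-p)^R\bigr)\rho(\dee p),
\]
so that $\beta=e^{-2\theta_0}>0$. The lemma gives
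\[
\liminf_{t\to\infty}\frac{\log\EE_\Pi[N\wedge t]}{\psi(t)}\ge\log\Bigl(\frac{2\alpha_R}{\alpha_r}-1\Bigr).
\]
As $\eta\to0$, the ratio $\alpha_R/\alpha_r$ tends to $R/r$, and the right side tends to $\log\tau$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower}(1) match, including the base $\tau$, which depends on neither $M$ nor $b$. Because $\Pr\{N>t\}\le\EE[N\wedge t]/t$, Algorithm~\ref{alg:fast} has $\Pr\{N>t\}\le t^{-1+o(1)}$, and so $\EE N^s<\infty$ for every $s\in(0,1)$. On the other hand, $\EE_\Pi N=\infty$ in both cases of Theorem~\ref{thm:lower}. One input thus suffices when $R\le r$, while the mean number needed is infinite for every $R>r$.

Case (2) includes the homogeneous beta and stable beta processes, and it applies even to a factory that knows the prior to within a factor of two. These priors lie in no class $\Pcal(M,b)$. For them we have shown that exact sampling is possible and given the lower bound, but we have not proved a matching upper bound.

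\appendix

\section{Sampling from a series of coins}
\label{sec:coins}

The two lemmas below were used in Proposition~\ref{prop:factory}. The first is a form of the successive approximation argument of \citet{KO94}.

\begin{lem}
\label{lem:bernstein}
Every continuous function $h\colon[0,1]^2\to(0,\infty)$ is a countable sum of terms $C\,u^i(1-u)^jv^k(1-v)^l$, with $C>0$ and non-negative integer exponents.
\end{lem}

\begin{proof}
Put $h_0=h$, and suppose that $h_n$ is continuous and strictly positive. The Bernstein polynomials of $h_n/2$ are finite sums of terms of the stated form, and they converge uniformly to $h_n/2$. So one of them, $P_n$, satisfies $h_n/4\le P_n\le3h_n/4$. Then $h_{n+1}=h_n-P_n$ is continuous and strictly positive, and $h_{n+1}\le(3/4)^{n+1}h$. Hence $h=\sum_nP_n$.
\end{proof}

Fix a family of input laws. Call a function $f$ of the input law \emph{simulable} if a single factory outputs an $f$-coin for every law in the family. Products and finite convex combinations of simulable functions are simulable. The next proof runs through the outcomes in turn, as in the greedy rejection sampler of \citet{HJMR10}, and it divides by means of a geometric series, as in \citet{NP05}.

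\begin{lem}
\label{lem:assemble}
Let $f_1,f_2,\dotsc$ be simulable, and let $C_1,C_2,\dotsc$ be positive constants such that $\sum_iC_if_i=1$ for every law in the family. Then a single factory outputs $i$ with probability $C_if_i$ for every law in the family.
\end{lem}

\begin{proof}
Enumerate the pairs $(i,k)\in\Nats^2$ as $(i_n,k_n)_{n\in\Nats}$. Put $w_n=2^{-k_n}C_{i_n}f_{i_n}$ and $s_n=w_1+\dotsb+w_n$, with $s_0=0$. It suffices to select $n$ with probability $w_n$ and to output $i_n$. The constants $\epsilon_n=2^{-\max(k_1,\dotsc,k_n)}$ satisfy
\[
s_n\le(1-\epsilon_n)\sum_iC_if_i=1-\epsilon_n .
\]

We claim that $w_n/(1-s_{n-1})$ is simulable. Put $\epsilon=\epsilon_n/2$. The function $s_{n-1}/(1-\epsilon)$ is a known multiple of a simulable function, and it is at most $(1-2\epsilon)/(1-\epsilon)\le1-\epsilon$. By Proposition~\ref{prop:huber}, it is simulable. Draw $J\ge0$ with $\Pr\{J=j\}=\epsilon(1-\epsilon)^j$, and flip $J$ coins of this bias and one $f_{i_n}$-coin. They all land heads with probability
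\[
f_{i_n}\sum_{j\ge0}\epsilon\,s_{n-1}^j=\frac{\epsilon f_{i_n}}{1-s_{n-1}} .
\]
Thus $w_n/(1-s_{n-1})$ is a known multiple of a simulable function. It equals $1-(1-s_n)/(1-s_{n-1})$, which is at most $1-\epsilon_n$. A second application of Proposition~\ref{prop:huber} proves the claim.

Flip independent coins of biases $w_n/(1-s_{n-1})$ for $n=1,2,\dotsc$, and stop at the first head. This happens at step $n$ with probability $w_n$. Since $\sum_nw_n=1$, the procedure stops a.s.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Asmussen et~al.(1992)]{AGT92}
Asmussen, S., P.~W. Glynn, and H.~Thorisson. 1992. \emph{Stationarity detection in the initial transient problem}, ACM Transactions on Modeling and Computer Simulation \textbf{2}, 130--157.

\bibitem[Bignami and de~Matteis(1971)]{BM71}
Bignami, A. and A.~de~Matteis. 1971. \emph{A note on sampling from combinations of distributions}, Journal of the Institute of Mathematics and its Applications \textbf{8}, 80--81.

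\bibitem[Broderick et~al.(2015)]{BMPJ15}
Broderick, T., L.~Mackey, J.~Paisley, and M.~I. Jordan. 2015. \emph{Combinatorial clustering and the beta negative binomial process}, IEEE Transactions on Pattern Analysis and Machine Intelligence \textbf{37}, 290--306.

\bibitem[Daras et~al.(2024)]{DDD24}
Daras, G., A.~G. Dimakis, and C.~Daskalakis. 2024. \emph{Consistent diffusion meets Tweedie: training exact ambient diffusion models with noisy data}, International Conference on Machine Learning.

\bibitem[Flegal and Herbei(2012)]{FH12}
Flegal, J.~M. and R.~Herbei. 2012. \emph{Exact sampling for intractable probability distributions via a Bernoulli factory}, Electronic Journal of Statistics \textbf{6}, 10--37.

\bibitem[Good and Toulmin(1956)]{GT56}
Good, I.~J. and G.~H. Toulmin. 1956. \emph{The number of new species, and the increase in population coverage, when a sample is increased}, Biometrika \textbf{43}, 45--63.

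\bibitem[Harsha et~al.(2010)]{HJMR10}
Harsha, P., R.~Jain, D.~McAllester, and J.~Radhakrishnan. 2010. \emph{The communication complexity of correlation}, IEEE Transactions on Information Theory \textbf{56}, 438--449.

\bibitem[Heaukulani and Roy(2016)]{HR16}
Heaukulani, C. and D.~M. Roy. 2016. \emph{The combinatorial structure of beta negative binomial processes}, Bernoulli \textbf{22}, 2301--2324.

\bibitem[Heaukulani and Roy(2019)]{HR19}
Heaukulani, C. and D.~M. Roy. 2019. \emph{Black-box constructions for exchangeable sequences of random multisets}, arXiv:1908.06349.

\bibitem[Hjort(1990)]{Hjort90}
Hjort, N.~L. 1990. \emph{Nonparametric Bayes estimators based on beta processes in models for life history data}, Annals of Statistics \textbf{18}, 1259--1294.

\bibitem[Huber(2016)]{Huber16}
Huber, M. 2016. \emph{Nearly optimal Bernoulli factories for linear functions}, Combinatorics, Probability and Computing \textbf{25}, 577--591. Theorem numbering as in arXiv:1308.1562v2.

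\bibitem[Kallenberg(2002)]{Kallenberg02}
Kallenberg, O. 2002. \emph{Foundations of modern probability}, 2nd ed., Springer.

\bibitem[Keane and O'Brien(1994)]{KO94}
Keane, M.~S. and G.~L. O'Brien. 1994. \emph{A Bernoulli factory}, ACM Transactions on Modeling and Computer Simulation \textbf{4}, 213--219.

\bibitem[Kruse et~al.(2026)]{KBD26}
Kruse, F., L.~Baldassari, and I.~Dokmani\'c. 2026. \emph{Learning clean generative processes from noisy measurements}, arXiv:2610.42036.

\bibitem[Nacu and Peres(2005)]{NP05}
Nacu, \c{S}. and Y.~Peres. 2005. \emph{Fast simulation of new coins from old}, Annals of Applied Probability \textbf{15}, 93--115.

\bibitem[Neufeld et~al.(2024)]{NDGW24}
Neufeld, A., A.~Dharamshi, L.~L. Gao, and D.~Witten. 2024. \emph{Data thinning for convolution-closed distributions}, Journal of Machine Learning Research \textbf{25}.

\bibitem[Orlitsky et~al.(2016)]{OSW16}
Orlitsky, A., A.~T. Suresh, and Y.~Wu. 2016. \emph{Optimal prediction of the number of unseen species}, Proceedings of the National Academy of Sciences \textbf{113}, 13283--13288.

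\bibitem[Paes~Leme and Schneider(2023)]{PLS23}
Paes~Leme, R. and J.~Schneider. 2023. \emph{Multiparameter Bernoulli factories}, Annals of Applied Probability \textbf{33}, 3987--4007.

\bibitem[Robbins(1956)]{Robbins56}
Robbins, H. 1956. \emph{An empirical Bayes approach to statistics}, Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability, vol.~1, 157--163.

\bibitem[Teh and G\"or\"ur(2009)]{TG09}
Teh, Y.~W. and D.~G\"or\"ur. 2009. \emph{Indian buffet processes with power-law behavior}, Advances in Neural Information Processing Systems \textbf{22}.

\bibitem[Teicher(1961)]{Teicher61}
Teicher, H. 1961. \emph{Identifiability of mixtures}, Annals of Mathematical Statistics \textbf{32}, 244--248.

\bibitem[Thibaux and Jordan(2007)]{TJ07}
Thibaux, R. and M.~I. Jordan. 2007. \emph{Hierarchical beta processes and the Indian buffet process}, International Conference on Artificial Intelligence and Statistics.

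\end{thebibliography}

\end{document}
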